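# Sparse On–Off Random Access with Gaussian Codebooks: Low-Order Multiuser Detection Cannot Beat the Successive Cancellation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ users, each active with a small probability $\lambda$, send i.i.d. complex Gaussian codewords of length $m$ to one receiver. At high signal-to-noise ratio (SNR), known tractable detectors need much longer codewords than exhaustive search, unless the received powers are shaped. We prove a lower bound that accounts for this gap, for every power profile. Order the users by decreasing power, and let $\gamma(j)$ be the smallest signal-to-interference-and-noise ratio (SINR) met by ideal successive cancellation up to user $j$. If $m\gamma(j)\le(1-\epsilon)\log(1/\lambda)$, then no sum of functions of the received vector and at most $D$ codewords each can estimate the activity of user $j$ with asymptotically nontrivial mean squared error as $\lambda\to0$. This holds for $1\le D\le m/((1+\mathsf{SNR})\log(1/\lambda))^2$, and it covers all polynomials of degree $D$. If instead $m\gamma(j)\ge(1+\epsilon)\log(1/\lambda)$, then sequential orthogonal matching pursuit detects the user reliably, provided that $\log(1+\mathsf{SNR})=o(\log(1/\lambda))$ and $m\ge\log^2(1/\lambda)$. For equal powers, $k=\lambda n=n^\alpha$ with any $0<\alpha<1$, and subpolynomial SNR, the threshold of single-user detection therefore cannot be lowered by polynomials of degree up to $k^{1-o(1)}$.

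## I. Introduction

In *on–off random access*, a user conveys a single bit by either sending its codeword or staying silent, and the receiver has to find the users that transmitted. Fletcher, Rangan and Goyal [1] formulated this task as sparsity detection and compared several receivers. The number of measurements needed by maximum likelihood (ML) detection keeps falling as the SNR grows. The guarantees for single-user detection, lasso and orthogonal matching pursuit (OMP) level off. They also showed that a one-pass cancellation receiver, sequential OMP (SeqOMP), avoids this saturation if the received powers decay exponentially.

That comparison does not tell us whether power shaping is needed. A better multiuser detector might approach ML with equal powers, or improve on cancellation for whatever powers the channel delivers. With equal powers, this is the question of whether sparse linear regression has a computational gap [3]. A system designer needs the answer for each power profile.

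We answer the question for *low-order statistics*. These are sums of arbitrarily many terms, each of which may examine up to $D$ codewords jointly. They include the polynomials of degree $D$, a standard proxy for efficient algorithms in high-dimensional estimation [8], [9]. The findings are as follows.

- *An SINR barrier for every profile:* Consider the first user at which ideal cancellation has an SINR below $(1-\epsilon)\log(1/\lambda)/m$. As $\lambda\to0$, that user and all weaker ones are undetectable in mean square by statistics of order up to $m/((1+\mathsf{SNR})\log(1/\lambda))^2$. This remains true if all gains are known and all stronger users are revealed.

- *A matching receiver:* When $\log(1+\mathsf{SNR})=o(\log(1/\lambda))$ and $m\ge\log^2(1/\lambda)$, SeqOMP reaches the same threshold without knowing the phases.

- *Self-noise is not peculiar to single-user detection:* With equal powers, no statistic of the above order has a better first-order threshold than single-user detection.

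- *Power shaping is necessary:* If such statistics are to detect almost all users at a sum rate near the Shannon limit, the interference must decay approximately exponentially along the cancellation order.

The lower bound is the main result. It is unconditional, but it is not a statement about all polynomial-time algorithms. It also says nothing when the SNR exceeds about $\sqrt m/\log(1/\lambda)$, unless the interference left at the blocked user is smaller than this.

The closest earlier result is due to Bandeira *et al.* [6]. For equal powers, they found the low-degree threshold for *testing* whether any signal is present. Testing is easier than finding the users. Their bound lies strictly below the threshold of known recovery algorithms for $k=n^\alpha$, and it vanishes for $\alpha\ge1/2$. We bound the estimation error directly. The proof uses the dual certificate method of Sohn and Wein [9], who obtained sharp estimation thresholds in other planted models for degrees up to a small power of the dimension. Here the order can be nearly as large as the number of active users.

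Section II defines the model, and Section III reviews known bounds. Section IV states the two theorems and discusses particular profiles. Section V compares the threshold with the multiple access capacity, and Section VI concludes. The theorems are proved in the Appendix.

## II. On–Off Random Access Channel Model

### A. Problem Formulation

We use the random activity model of [1]. The receiver knows the codebook $A=[a_1\cdots a_n]\in\mathbb C^{m\times n}$ and observes

$$y=\sum_{j=1}^n a_jx_j+w,\qquad x_j=b_jh_j .$$

The entries of $A$ and $w$ are i.i.d. $\mathcal{CN}(0,1/m)$. The activity bits $b_j$ are i.i.d. Bernoulli($\lambda$) and independent of $(A,w)$. The gains $h_j\in\mathbb C$ are deterministic, and the *power profile* $p_j=|h_j|^2$ satisfies $p_1\ge\cdots\ge p_n>0$. Logarithms are natural. We write

$$k=\lambda n,\qquad \Lambda=\log(1/\lambda),\qquad \mathsf{SNR}=\lambda\sum_j p_j .$$

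We judge a real-valued estimate $f$ of $b_j$ by its normalized error

$$\mathcal E_j(f)=\lambda^{-1}\,\mathbf E(f-b_j)^2 .$$

Always declaring the user silent gives $\mathcal E_j=1$. A binary decision with missed detection probability $p_{\rm MD}$ and false alarm probability $p_{\rm FA}$ has

$$\mathcal E_j=p_{\rm MD}+(1-\lambda)p_{\rm FA}/\lambda .$$

This is a per-user criterion, whereas [1] asks for the entire active set.

### B. SINR Along the Cancellation Order

Define

$$\sigma^2(j)=1+\lambda\sum_{i>j}p_i,\qquad \gamma_j=\frac{p_j}{\sigma^2(j)},\qquad \gamma(j)=\min_{i\le j}\gamma_i .$$

Thus $\gamma_j$ is the SINR of user $j$ once the earlier users have been removed. The overall minimum $\gamma=\gamma(n)$ is the parameter used in [1]. Since $\sigma^2(j-1)=(1+\lambda\gamma_j)\sigma^2(j)$,

$$\log\sigma^2(j)=\sum_{i>j}\log(1+\lambda\gamma_i),\qquad \sigma^2(0)=1+\mathsf{SNR}. \tag{1}$$

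### C. The Order of a Detector

**Definition 1.** A statistic has *order at most $D$* if it can be written as

$$f=\sum_{U\subseteq\{1,\dots,n\},\ |U|\le D}f_U\big(y,(a_i)_{i\in U}\big),$$

where each term is real-valued and square integrable.

The functions $f_U$ are otherwise arbitrary and may depend on $\lambda$ and the gains. Single-user detection has order one. A polynomial of degree $D$ in the real and imaginary parts of $(A,y)$ has order at most $D$. The definition is the *coordinate degree* of [10], [11], with whole codewords as coordinates.

## III. Performance Bounds from Earlier Work

Table I summarizes the bounds. Its first and third rows come from work on real measurements, known gains and supports of fixed size. We have halved those bounds to count complex measurements.

**Table I.** Leading terms of the bounds on $m$. The middle column assumes $k=n^\alpha$, $\mathsf{SNR}\to\infty$ and $\mathsf{SNR}=n^{o(1)}$. Further conditions are given in the text.

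| | Equal powers | General profile |
|---|---|---|
| Unlimited computation [4] | $k\Lambda/\log(1+\mathsf{SNR})$ for $\alpha<1/2$ | – |
| Sufficient for SeqOMP, entire active set [1] | $\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\,k\Lambda$ | $L/\gamma+k$ |
| Necessary for low-degree testing [6] | $c(\alpha)k\Lambda$, with $c(\alpha)<1$, and $c(\alpha)=0$ for $\alpha\ge1/2$ | – |
| **Necessary for low order (Theorem 1)** | $k\Lambda$ | $\Lambda/\gamma(j)$ |
| **Sufficient for SeqOMP, per user (Theorem 2)** | $k\Lambda$ | $\Lambda/\gamma(j)$ |

### A. Optimal Detection

Reeves, Xu and Zadik [4] determined the information-theoretic threshold for approximate recovery with equal powers, for $\alpha<1/2$ and sufficiently large SNR. Chen, Chen and Guo [12] studied the corresponding identification cost for many-access channels. In both settings, the required length is inversely proportional to $\log(1+\mathsf{SNR})$.

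### B. Successive Detection

Under mild technical conditions, SeqOMP finds the entire active set when $m\ge(1+\delta)L/\gamma+k$, where $L=(\sqrt{\log(n-k)}+\sqrt{\log k})^2$ [1], [2]. For sparse superposition codes, Joseph and Barron [13] showed that successive thresholding with exponential power allocation approaches capacity if a small fraction of errors is tolerated. Our Theorem 2 is a result of that kind for SeqOMP and arbitrary profiles.

### C. Evidence of Hardness

Gamarnik and Zadik [3] found an overlap gap in the equal-power problem and proposed that it is computationally hard below the scale $k\log n$. The threshold of approximate message passing in the limit of small $\lambda$ was computed in [5], and it agrees with the equal-power threshold below. Message passing is known to be optimal among first-order methods with a bounded number of iterations [14]. Low-degree bounds based on testing appear in [6], [7]. Unlike our bound, the one in [6] also covers the noiseless channel.

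## IV. The Successive Cancellation Threshold

### A. Lower Bound for Multiuser Detection

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds for all $n$, $m$, $\lambda$ and all power profiles. Suppose that some index $\ell$ and some integer $D$ satisfy*

$$m\gamma_\ell\le(1-\epsilon)\Lambda,\qquad 1\le D\le\frac{m}{\sigma^4(\ell-1)\,\Lambda^2}. \tag{2}$$

*Then, for every $j\ge\ell$, every statistic $f$ of order at most $D$ has*

$$\mathcal E_j(f)\ge1-\frac{C_\epsilon}{\Lambda}.$$

*The same bound holds if every term $f_U$ may also depend arbitrarily on $(b_i,a_i)_{i<\ell}$ and on all the in-phase correlations $\mathrm{Re}(\bar h_ia_i^*y_\ell)$, $i\ge\ell$, where $y_\ell=y-\sum_{i<\ell}a_ix_i$.*

*Proof:* See Appendices A–E. ∎

We call user $j$ *$\epsilon$-blocked* if $m\gamma(j)\le(1-\epsilon)\Lambda$. Because $\sigma^2(\ell-1)\le1+\mathsf{SNR}$, the theorem applies to every $\epsilon$-blocked user whenever $1\le D\le m/((1+\mathsf{SNR})\Lambda)^2$. It needs no regularity of the profile and no relation between $\lambda$ and $n$.

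### B. Sequential OMP Performance

SeqOMP [1] visits the users in the order $1,\dots,n$. Let $P(i)$ be the orthogonal projection that nulls the codewords accepted before step $i$. User $i$ is accepted if

$$\rho(i)=\frac{|a_i^*P(i)y|^2}{\|P(i)a_i\|^2\,\|P(i)y\|^2}>\mu ,$$

with $\rho(i)=0$ when the denominator vanishes.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and consider a sequence of channels with*

$$\lambda\to0,\qquad m\ge\Lambda^2,\qquad \log(1+\mathsf{SNR})=o(\Lambda).$$

*Run SeqOMP with $\mu=(1+\epsilon/2)\Lambda/m$. For any sequence of users $j$ with $m\gamma(j)\ge(1+\epsilon)\Lambda$, the decision on user $j$ has $p_{\rm MD}\to0$ and $p_{\rm FA}=o(\lambda)$. Hence $\mathcal E_j\to0$. For $j=1$, the condition on the SNR is not needed.*

*Proof:* See Appendices F and G. ∎

When the hypotheses of both theorems hold, the dividing line for user $j$ is $m=\Lambda/\gamma(j)$. Above it, a polynomial-time receiver has vanishing normalized error. Below it, low-order statistics do asymptotically no better than ignoring the received signal.

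### C. Performance with Constant Power

With equal powers, $\gamma(j)=\gamma_1$ for every $j$, and the threshold is

$$m^*=\frac{\Lambda}{\gamma_1}=\Big(1+\frac1{\mathsf{SNR}}-\frac1n\Big)\,k\log(n/k).$$

The first step of SeqOMP is single-user detection, and by symmetry any user can be placed first. The two theorems therefore give the following.

**Corollary 1.** *Let the powers be equal, with $\lambda\to0$ and $m\ge\Lambda^2$. Let $1\le D\le m/((1+\mathsf{SNR})\Lambda)^2$, and fix $\epsilon\in(0,1)$. The infimum of $\mathcal E_j$ over statistics of order at most $D$ tends to $1$ if $m\le(1-\epsilon)m^*$. It tends to $0$ if $m\ge(1+\epsilon)m^*$, and single-user detection then suffices.*

To see how large $D$ may be, take $m$ proportional to $m^*$.

- If $k=n^\alpha$ and $\mathsf{SNR}\le n^{o(1)}$, we can take $D=k^{1-o(1)}$. For comparison, exhaustive search examines about $k$ codewords at a time.
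- If $k=n^\alpha$ and $\mathsf{SNR}\le k^{1/2-\delta}$ with $0<\delta<1/2$, we can take $D=k^{2\delta-o(1)}$. Saturation thus persists at polynomially large SNR.
- If $\lambda$ is a small constant and the SNR is fixed, Theorem 1 gives $\mathcal E_j\ge1-C_\epsilon/\Lambda$ with $D$ proportional to $n$.

The lower bound is proved for real measurements (Proposition 1). For regression with i.i.d. Bernoulli coefficients, a standard Gaussian design and noise variance $s^2$, its threshold is $2(k+s^2)\log(n/k)$ samples.

### D. A Profile Produced by Fading

Fading spreads the powers, but not enough to remove saturation. Take the Rayleigh quantile profile $p_j\propto\log((n+1)/j)$, and let $\ell=\lceil n/6\rceil$. At any SNR, as $n\to\infty$,

$$k\gamma_\ell\le\frac{np_\ell}{\sum_{i>\ell}p_i}\longrightarrow\frac{6\log6}{5-\log6}<3.351 .$$

Suppose the sum rate $k\Lambda/m$ is at least $3.36$ nats per measurement. Then, for large $n$, the weakest five sixths of the users are $\epsilon$-blocked with $\epsilon=0.002$.

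## V. Relations to MAC Capacity

For small $\lambda$, the activity pattern carries about $k\Lambda$ nats. The sum capacity of the multiple access channel (MAC) is $m\log(1+\mathsf{SNR})$.

The exponential profile of [1] makes all the $\gamma_j$ equal, and (1) then gives $\gamma\ge\log(1+\mathsf{SNR})/k$. Under the assumptions of Theorem 2, SeqOMP therefore detects each user with

$$m=(1+\epsilon)\,\frac{k\Lambda}{\log(1+\mathsf{SNR})}. \tag{3}$$

The next result shows that little else can work at this rate.

**Corollary 2.** *Let $\epsilon\in(0,1)$ and $\lambda\Lambda\le\epsilon$, and suppose that $m$ is at most the right side of (3). If at most $\epsilon n$ users are $\epsilon$-blocked, then for all $j$,*

$$\Big|\log\sigma^2(j)-\Big(1-\frac jn\Big)\log(1+\mathsf{SNR})\Big|\le4\epsilon\log(1+\mathsf{SNR}).$$

*Proof:* Put $s=\log(1+\mathsf{SNR})$ and $d_i=\log(1+\lambda\gamma_i)$. For $0\le t\le\epsilon$ we have $\log(1+t)\ge(1-\epsilon)t$. Hence a user that is not blocked has

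$$d_i\ge(1-\epsilon)^2\lambda\Lambda/m\ge(1-3\epsilon)s/n .$$

Blocked users have $d_i\ge0$, so $\sum_i(s/n-d_i)_+\le4\epsilon s$. The numbers $d_i-s/n$ sum to zero by (1). Every partial sum of them therefore has magnitude at most $4\epsilon s$. ∎

A profile that violates this inequality leaves more than $\epsilon n$ users subject to Theorem 1.

## VI. Conclusions

The minimum SINR entered [1] as a parameter in the analysis of one algorithm. For i.i.d. Gaussian codebooks and sparse activity, it also limits every low-order multiuser detector. At SNR of order $\lambda^{-o(1)}$, successive cancellation attains this limit. Within the low-order class, any first-order gain must therefore come from the transmitters, through the powers or the codebook ensemble.

Two questions remain open here. One is whether the lower bound holds at arbitrarily high SNR. It cannot hold there for all polynomial-time algorithms, because lattice reduction succeeds with known equal gains and exponentially small noise [15]. The other is the exact low-order error when $\lambda$ is fixed.

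## Appendix: Proofs of Theorems 1 and 2

### A. Proof Outline for Theorem 1

We prove the following real version.

**Proposition 1.** *Let $A\in\mathbb R^{M\times n}$ and $w\in\mathbb R^M$ have i.i.d. $\mathcal N(0,1)$ entries. Let $x_i=b_i\sqrt{p_i}$, $y=Ax+w$ and $\bar S=1+\lambda\sum_ip_i$. Suppose that*

$$\max_i p_i\le\frac{2(1-\epsilon)\Lambda\bar S}{M},\qquad 1\le D\le\frac{M}{\bar S^2\Lambda^2}. \tag{4}$$

*If $f=\sum_{|U|\le D}f_U(y,A^Ty,(a_i)_{i\in U})$ has square-integrable terms, then $\mathcal E_j(f)\ge1-C_\epsilon/\Lambda$ for every $j$.*

To deduce Theorem 1, condition on $(b_i,a_i)_{i<\ell}$. These variables are independent of the other users and the noise, so we can replace $y$ by $y_\ell$ and discard the first $\ell-1$ users. Absorb the phase of $h_i$ into $a_i$, stack real and imaginary parts, and scale by $\sqrt{2m}$. This gives the real model with $M=2m$ and $\bar S=\sigma^2(\ell-1)$. For $i\ge\ell$ we have $p_i\le p_\ell\le\gamma_\ell\bar S$, so (2) implies (4).

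To prove the proposition, we define an event $\mathcal T\subseteq\{b_j=1\}$ of probability close to $\lambda$. We then construct a random variable $g$ with

$$\mathbf E[f\,1_{\mathcal T}]=\mathbf E[fg]\ \text{ for all permitted } f,\qquad \mathbf Eg^2\le\lambda/\Lambda. \tag{5}$$

As in [9], $g$ may depend on the hidden variables, and it is a sum over connected structures.

The construction has two steps. Given $y$, the active codewords are weakly and negatively correlated. A cluster expansion of Mayer type splits off the group $T$ of users that these correlations link to user $j$. We then switch the users in $T$ off, and pay the posterior odds of their being on. Below the SINR threshold, these odds are exponentially small in $|T|$, provided that users with unusually large correlations with $y$ are kept out of $T$. A related truncation is used in [6].

By enlarging $C_\epsilon$, we may assume that $\lambda$ is sufficiently small in terms of $\epsilon$. Write $p(T)=\sum_{i\in T}p_i$. Condition (4) implies $M\ge\Lambda^2$ and, for $|T|=t\le D$,

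$$p(T)\le\frac{2t\Lambda\bar S}{M},\qquad p(T)^2\le\frac{4t}{M}\le\frac4{\Lambda^2}. \tag{6}$$

### B. Gaussian Likelihood Ratios

Let $\mathcal N_\Sigma$ be the law of an $(M-1)\times n$ matrix with i.i.d. $\mathcal N(0,\Sigma)$ rows. For $Z\sim\mathcal N_{\rm Id}$ and square-integrable $L(Z)$, define the power series

$$\widetilde L(\xi)=\mathbf E\big[L(Z)e^{\langle\xi,Z\rangle-\|\xi\|^2/2}\big]=\sum_\beta c_\beta(L)\,\xi^\beta .$$

Here $\xi$ is an $(M-1)\times n$ matrix with columns $\xi_i$, and $\beta$ ranges over multi-indices.

**Lemma 1.**

*(a) $\mathbf E[LL']=\sum_\beta\beta!\,c_\beta(L)c_\beta(L')$.*

*(b) If $Q$ is symmetric and $\|Q\|_F^2\le1/2$, then $L_Q=d\mathcal N_{{\rm Id}+Q}/d\mathcal N_{\rm Id}$ satisfies*

$$\widetilde L_Q(\xi)=\exp\Big(\frac12\sum_{i,i'}Q_{ii'}\,\xi_i\cdot\xi_{i'}\Big),\qquad \mathbf EL_Q^2\le e^{M\|Q\|_F^2}.$$

*Proof:* Part (a) is Parseval's identity for Hermite polynomials. The formula in (b) follows from the Gaussian moment generating function. Diagonalizing $Q$ gives $\mathbf EL_Q^2=\det({\rm Id}-Q^2)^{-(M-1)/2}$. The bound follows from $-\log(1-s)\le2s$ for $0\le s\le1/2$. ∎

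### C. Preliminary Computations and Technical Lemmas

For a set $I$ of users, let $x_I$ have entries $\sqrt{p_i}$ on $I$ and zero elsewhere. Put

$$S_I=1+p(I),\qquad \Sigma_I={\rm Id}-\frac{x_Ix_I^T}{S_I},\qquad\text{so that}\qquad \Sigma_I^{-1}={\rm Id}+x_Ix_I^T .$$

Let $I$ be the active set and $r=\|y\|$. Multiply $A$ on the left by an orthogonal matrix, chosen as a function of $y$, that sends $y$ to $(r,0,\dots,0)^T$. The first row of the result is $u^T$, where $u=A^Ty/r$. Call the matrix of remaining rows $X$.

By Gaussian conditioning, given $(I,y)$ the variables $u$ and $X$ are independent, with

$$u\sim\mathcal N(rx_I/S_I,\ \Sigma_I),\qquad X\sim\mathcal N_{\Sigma_I}. \tag{7}$$

Each term $f_U$ is a function of $(y,u)$ and the columns of $X$ indexed by $U$. This link between regression and negatively spiked covariances is also used in [16].

Let $\omega_I=r-\langle u,x_I\rangle$. Multiplying the density of $y\sim\mathcal N(0,S_I\,{\rm Id})$ by that of $u$ in (7) shows that the posterior probability of $I$ given $(y,u)$ is

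$$W(I)\ \propto\ \Big(\frac{\lambda}{1-\lambda}\Big)^{|I|}S_I^{-(M-1)/2}\,e^{-\omega_I^2/2}. \tag{8}$$

Set $\eta=\epsilon/24$ and $\tau=\sqrt{2(1-\epsilon/2)\Lambda}$. Split $I$ into

$$H=\{i\in I:|u_i|\le\tau\},\qquad R=I\setminus H .$$

Call $(I,y,u)$ *typical* if

$$|S_I-\bar S|\le\eta\bar S,\qquad |\omega_I|\le(1+\eta)\sqrt{M/S_I},\qquad p(R)\le\bar S/\Lambda,\qquad j\in H. \tag{9}$$

Let $\mathcal T$ be the event that the actual triple is typical.

**Lemma 2.** $\Pr(\mathcal T^c\mid b_j=1)=O_\epsilon(1/\Lambda)$.

*Proof:* By (4), $\max_i p_i\le2\bar S/\Lambda$. Given $b_j=1$, the mean of $S_I$ is thus within $2\bar S/\Lambda$ of $\bar S$. Its variance is at most $\lambda\sum_i p_i^2\le2\bar S^2/\Lambda$. By Chebyshev's inequality, the first condition in (9) fails with probability $O_\epsilon(1/\Lambda)$.

Given $I$, the variable $r^2/S_I$ is chi-squared with $M$ degrees of freedom. Hence $r^2\le(1+\eta)MS_I$ except with probability $O_\epsilon(1/M)$. Condition on a pair $(I,y)$ that satisfies both bounds.

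By (7), $\omega_I$ is Gaussian with variance below one and mean $r/S_I\le(1+\eta/2)\sqrt{M/S_I}$. Since $M/S_I\ge\Lambda^2/2$, the second condition fails with probability $O_\epsilon(\Lambda^{-2})$.

For $i\in I$, the variable $u_i$ is Gaussian with variance at most one. Its squared mean is

$$\frac{r^2p_i}{S_I^2}\le2(1-\epsilon)\frac{1+\eta}{1-\eta}\Lambda\le2\Big(1-\frac{3\epsilon}4\Big)\Lambda .$$

So $\tau$ exceeds the mean by at least $\epsilon\sqrt{2\Lambda}/8$, and $\Pr(|u_i|>\tau)\le2\lambda^{\epsilon^2/64}$. This handles the fourth condition. By Markov's inequality, the third fails with probability at most $4\Lambda\lambda^{\epsilon^2/64}$. ∎

Given $(y,u)$, call a pair $(I,T)$ *admissible* if $(I,y,u)$ is typical, $j\in T\subseteq H$ and $|T|\le D$.

**Lemma 3.** *Every admissible pair satisfies $W(I)/W(I\setminus T)\le\lambda^{\epsilon|T|/4}$.*

*Proof:* Let $t=|T|$ and $v=\langle u,x_T\rangle$, so that $\omega_{I\setminus T}=\omega_I+v$. From (8) and $1-s\le e^{-s}$,

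$$\frac{W(I)}{W(I\setminus T)}\le e^{v^2/2}\prod_{i\in T}\frac{\lambda}{1-\lambda}\exp\Big(\omega_Iu_i\sqrt{p_i}-\frac{(M-1)p_i}{2S_I}\Big).$$

Maximize each exponent over $\sqrt{p_i}$. By (9) and $|u_i|\le\tau$, the exponent is at most

$$\frac{\omega_I^2u_i^2S_I}{2(M-1)}\le(1+3\eta)\frac{\tau^2}2\le\Big(1-\frac{3\epsilon}8\Big)\Lambda .$$

Also, $v^2/2\le t^2\Lambda\max_ip_i\le2t$ by (4). The ratio is therefore at most $(2e^2\lambda^{3\epsilon/8})^t\le\lambda^{\epsilon t/4}$. ∎

### D. The Cluster Expansion

Fix a typical triple $(I,y,u)$. Write $S=S_I$, and set

$$a=\frac{p(R)}{1+p(H)} .$$

By (9), $\bar S/2\le S\le2\bar S$ and $0\le a\le1$.

We identify a graph with its edge set, and write $K_V$ for the complete graph on $V$. For a graph $G$ on $H$, define $\Sigma(G)$ by modifying $\Sigma_I$ as follows. For every pair of distinct $i,i'\in H$ that is *not* an edge of $G$, replace the entry $-\sqrt{p_ip_{i'}}/S$ by $+a\sqrt{p_ip_{i'}}/S$. Thus $\Sigma(K_H)=\Sigma_I$. The value of $a$ is chosen to offset the correlations with the users in $R$.

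For an admissible $T$ and a graph $G$ on $T$, define

$$Q(G)=\Sigma_{I\setminus T}^{-1/2}\,\Sigma(G\cup K_{H\setminus T})\,\Sigma_{I\setminus T}^{-1/2}-{\rm Id}.$$

**Lemma 4.** *If $|T|=t$, then $\|Q(G)\|_F^2\le88t/M$. In particular, $\Sigma(G\cup K_{H\setminus T})$ is positive definite.*

*Proof:* Let $x'=x_{I\setminus T}$ and $z=x_R-a\,x_{H\setminus T}$. The matrix $\Sigma_{I\setminus T}^{-1/2}$ acts as the identity on all coordinates outside $I\setminus T$. We examine the blocks of $\Sigma(G\cup K_{H\setminus T})-\Sigma_{I\setminus T}$.

On $T\times T$, the entries have magnitude at most $\sqrt{p_ip_{i'}}/S$. This block contributes at most $p(T)^2\le4t/M$ to $\|Q(G)\|_F^2$.

On $T^c\times T^c$, the block equals $p(T)\,x'x'^T/(S\,S_{I\setminus T})$. Since $x'^T\Sigma_{I\setminus T}^{-1}x'=\|x'\|^2S_{I\setminus T}$, it also contributes at most $p(T)^2\le4t/M$.

On $T\times T^c$, the block equals $-x_Tz^T/S$. The choice of $a$ gives

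$$\langle z,x'\rangle=p(R)-a\big(p(H)-p(T)\big)=a\big(1+p(T)\big)\le2a .$$

Consequently,

$$z^T\Sigma_{I\setminus T}^{-1}z\le p(R)+a^2p(H)+4a^2\le(1+4a)p(R)\le5\bar S/\Lambda .$$

By (6), this block and its transpose each contribute at most $5p(T)\bar S/(\Lambda S^2)\le40t/M$. Adding the four contributions proves the bound. Positive definiteness follows from $t/M\le\Lambda^{-2}$. ∎

We can therefore define the signed measure

$$\nu_{I,T}=\sum_{G\text{ connected on }T}\ \sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\,\mathcal N_{\Sigma(G'\cup K_{H\setminus T})}$$

and its density $L_{I,T}=d\nu_{I,T}/d\mathcal N_{\Sigma_{I\setminus T}}$. For $T=\{j\}$, the empty graph counts as connected.

**Lemma 5.** *If $\varphi(X)$ is bounded and depends only on the columns in a set $U$ with $|U|\le D$, then*

$$\int\varphi\,d\mathcal N_{\Sigma_I}=\sum_{T:\ (I,T)\text{ admissible}}\int\varphi\,d\nu_{I,T}.$$

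*Proof:* For any graph $G$ on $H$, the $U\times U$ block of $\Sigma(G)$ is within $p(U)<1$ of the identity in Frobenius norm. It is thus a covariance matrix. Let $F(G)$ be the expectation of $\varphi$ when the rows are i.i.d. centered Gaussians with this covariance, and set

$$\widehat F(G)=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}F(G').$$

By Möbius inversion, the left side of the lemma is $F(K_H)=\sum_G\widehat F(G)$.

The function $F$ ignores edges that are not contained in $U$, so $\widehat F(G)=0$ whenever $G$ has such an edge. In particular, $\widehat F(G)=0$ if the connected component $T$ of $j$ has more than $D$ vertices.

Write each remaining graph as $G_1\cup G_2$, where $G_1$ is connected on $T$ and $G_2\subseteq K_{H\setminus T}$. Summing over $G_2$ undoes the inversion in those edges:

$$\sum_{G_2}\widehat F(G_1\cup G_2)=\sum_{G'\subseteq G_1}(-1)^{|G_1\setminus G'|}F(G'\cup K_{H\setminus T}).$$

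Summing over $G_1$ and $T$ completes the proof. ∎

We regard $L_{I,T}$ as a function of $Z=X\Sigma_{I\setminus T}^{-1/2}$, which is standard Gaussian when the active set is $I\setminus T$. Let $\|L_{I,T}\|$ denote its $L^2$ norm under this law.

**Lemma 6.** *There is an absolute constant $C$ such that, for $|T|=t$,*

$$\|L_{I,T}\|^2\le e^{Ct}(\Lambda t)^{t-1}\prod_{i\in T\setminus\{j\}}\frac{p_i}{2\bar S}.$$

*Moreover, distinct admissible pairs $(I_1,T_1)$ and $(I_2,T_2)$ with $I_1\setminus T_1=I_2\setminus T_2$ give orthogonal functions.*

*Proof:* Adding the edge $\{i,i'\}$ to $G$ lowers the two corresponding entries of $Q(G)$ by $s_{ii'}=(1+a)\sqrt{p_ip_{i'}}/S$. Lemma 1(b) therefore gives

$$\widetilde L_{I,T}(\xi)=\widetilde L_{Q(\emptyset)}(\xi)\sum_{G\text{ connected on }T}\ \prod_{\{i,i'\}\in G}\big(e^{-s_{ii'}\,\xi_i\cdot\xi_{i'}}-1\big). \tag{10}$$

This series involves only the columns $\xi_i$ with $i\in I$. For each $i\in T\setminus\{j\}$, every one of its monomials contains an entry of $\xi_i$.

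For two pairs as in the statement, we may assume that some $i$ lies in $T_1\setminus T_2$. Then $i\ne j$ and $i\notin I_2$. The two series have no monomial in common, and orthogonality follows from Lemma 1(a).

For the norm, put

$$\pi_i=\frac{Mp_i}{2\Lambda\bar S}\le1,\qquad \theta=\Lambda\sqrt{t/M}\le1,\qquad \kappa=\frac{8}{\sqrt{Mt}} .$$

Then $s_{ii'}\le\kappa\theta\sqrt{\pi_i\pi_{i'}}$. Say that one series is *dominated* by another if the magnitude of each of its coefficients is at most the corresponding coefficient of the other. Each edge factor in (10) is dominated by

$$\theta\sqrt{\pi_i\pi_{i'}}\,\big(e^{\kappa\,\xi_i\cdot\xi_{i'}}-1\big).$$

A connected $G$ has a spanning tree. Root it at $j$, and assign every other vertex to the edge joining it to its parent. All the prefactors are at most one, so

$$\prod_{\{i,i'\}\in G}\theta\sqrt{\pi_i\pi_{i'}}\ \le\ B:=\theta^{t-1}\prod_{i\in T\setminus\{j\}}\sqrt{\pi_i}.$$

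After extracting $B$, extend the sum to all graphs on $T$. The extended sum equals $\exp(\kappa\sum_{\{i,i'\}\in K_T}\xi_i\cdot\xi_{i'})$.

It follows that (10) is dominated by $B\,\widetilde L_{\bar Q}$. Here $\bar Q$ is the entrywise absolute value of $Q(\emptyset)$, with $\kappa$ added to the off-diagonal entries of the $T\times T$ block. By Lemma 4,

$$\|\bar Q\|_F^2\le(\sqrt{88}+8)^2\,t/M\le1/2 .$$

Lemma 1 now gives $\|L_{I,T}\|^2\le B^2e^{Ct}$, which is the stated bound. ∎

### E. Completion of the Lower Bound

When the actual active set is $J$, define

$$g=\sum_{\substack{(I,T)\text{ admissible}\\ I\setminus T=J}}\frac{W(I)}{W(J)}\,L_{I,T}(X).$$

By the orthogonality in Lemma 6,

$$\mathbf E[g^2\mid y,u]=\sum_{I\text{ typical}}W(I)\sum_{T}\frac{W(I)}{W(I\setminus T)}\,\|L_{I,T}\|^2 ,$$

where the inner sum runs over admissible $T$.

A typical $I$ has $p(I)\le2\bar S$. Hence the products in Lemma 6, summed over all $T$ of size $t$, total at most $1/(t-1)!$. Using Lemma 3 and $t^{t-1}/(t-1)!\le e^t$, we bound the inner sum by

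$$\sum_{t\ge1}\big(e^{C+1}\Lambda\,\lambda^{\epsilon/4}\big)^t\le\frac1\Lambda .$$

Therefore $\mathbf Eg^2\le\Pr(\mathcal T)/\Lambda\le\lambda/\Lambda$.

For a bounded term $f_U$, Lemma 5 gives

$$\mathbf E[f_Ug\mid y,u]=\sum_{I\text{ typical}}W(I)\sum_T\int f_U\,d\nu_{I,T}=\mathbf E[f_U1_{\mathcal T}\mid y,u].$$

Since $g$ is square integrable, truncation extends the identity $\mathbf E[f_Ug]=\mathbf E[f_U1_{\mathcal T}]$ to square-integrable $f_U$. Summing over $U$ proves (5).

Finally, let $g'=g+b_j-1_{\mathcal T}$. Then $\mathbf E[fb_j]=\mathbf E[fg']$. Lemma 2 and (5) give $\mathbf Eg'^2\le C_\epsilon\lambda/\Lambda$. Thus

$$\mathbf E(f-b_j)^2=\lambda+\mathbf E(f-g')^2-\mathbf Eg'^2\ge\lambda\Big(1-\frac{C_\epsilon}\Lambda\Big).$$

This proves Proposition 1 and Theorem 1. ∎

### F. False Alarm Probability

We return to the complex model to prove Theorem 2. Fix $\eta>0$ sufficiently small in terms of $\epsilon$. All probabilities below are conditional on the value of $b_j$.

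By (1), $j\log(1+\lambda\Lambda/m)\le\log(1+\mathsf{SNR})=o(\Lambda)$. Therefore

$$\lambda j=o(m). \tag{11}$$

Let $\mathcal F_i$ be generated by all the activity bits, $y$, and $a_1,\dots,a_{i-1}$. It determines $P(i)$ and all decisions before step $i$. Put

$$y_i=y-\sum_{l<i}a_lx_l,\qquad s_i=1+\sum_{l\ge i}|x_l|^2 .$$

Given the activity bits, $(a_i,y_i)$ is independent of the earlier codewords. Hence

$$a_i\mid\mathcal F_i\ \sim\ \mathcal{CN}\Big(\frac{\bar x_i}{s_i}\,y_i,\ \frac{1-|x_i|^2/s_i}{m}\,{\rm Id}\Big). \tag{12}$$

Suppose that user $i$ is inactive and that $q\le\eta m$ users have been accepted so far. By (12), $\rho(i)$ is conditionally $\mathrm{Beta}(1,m-q-1)$, so

$$\Pr(\rho(i)>\mu\mid\mathcal F_i)=(1-\mu)^{m-q-1}\le\lambda^{1+\epsilon/4}. \tag{13}$$

Consider the number of active users before $j$, and the number of false alarms raised before $j$ while $q\le\eta m$. Each count is stochastically dominated by a Binomial$(j,\lambda)$ variable. By (11), both are at most $\eta m/2$ except with probability $e^{-\Omega(m)}$. This is $o(\lambda)$ because $m\ge\Lambda^2$.

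When both bounds hold, $q\le\eta m$ at every step up to $j$. Applying (13) at step $j$ gives $p_{\rm FA}=o(\lambda)$.

We will also use a consequence of (11), (13) and Markov's inequality. With probability $1-o(1)$, there are at most $N=\lambda^{\epsilon/8}m$ false alarms before step $j$.

### G. Missed Detection Probability

Condition on $b_j=1$. Let $e_i$ be the sum of $a_lx_l$ over the active users $l<i$ that were missed. Call step $i$ *regular* if

$$s_i\le\frac{(1+\eta)\,mp_i}{(1+\epsilon)\Lambda},\qquad \|P(i)y_i\|\ge(1-\eta)\sqrt{s_i},\qquad \|e_i\|\le\eta. \tag{14}$$

Regularity is determined by $\mathcal F_i$.

*A regular step rarely misses.* Suppose that user $i$ is active and step $i$ is regular. Let $v=P(i)y/\|P(i)y\|$. Since $P(i)y=P(i)(y_i+e_i)$,

$$|y_i^*v|\ge\|P(i)y_i\|-2\eta\ge(1-3\eta)\sqrt{s_i}.$$

By (12), $a_i^*v$ is conditionally complex Gaussian. Its variance is at most $1/m$, and its mean has modulus at least $(1-4\eta)\sqrt{(1+\epsilon)\Lambda/m}$.

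We have $\rho(i)\ge|a_i^*v|^2/\|a_i\|^2$. For small $\eta$, a miss with $\|a_i\|\le1+\eta$ therefore requires a deviation from the mean of at least $(\epsilon/8)\sqrt{\Lambda/m}$. Hence

$$\Pr\big(i\text{ is missed and }\|a_i\|\le1+\eta\mid\mathcal F_i\big)\le\lambda^{\epsilon^2/64}. \tag{15}$$

It remains to show that, with probability $1-o(1)$, all active steps $i\le j$ are regular.

*First condition.* Let $K=m/((1+\epsilon)\Lambda)$. Then $K\ge\sqrt m/2$, and $K\ge1/\gamma_i$ for all $i\le j$. We have

$$\frac{s_i}{p_i}\le2+\frac1{p_i}+\sum_{l>i,\ l\ne j}b_l\,\frac{p_l}{p_i}.$$

The summands lie in $[0,1]$ and are independent of each other and of $b_i$. The right side has mean at most $K+2$. By Bernstein's inequality, it exceeds $(1+\eta)K$ with probability $e^{-\Omega(\sqrt m)}$. The expected number of active $i\le j$ that violate the first condition is thus at most $(\lambda j+1)e^{-\Omega(\sqrt m)}\to0$.

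*Second condition.* By (11), with probability $1-o(1)$ there are $o(m)$ active users up to $j$. Condition on such an activity pattern. The vector $y_i\sim\mathcal{CN}(0,s_i\,{\rm Id}/m)$ is independent of $a_1,\dots,a_{i-1}$.

Fix a set $F$ of at most $N$ users before $i$. Null the codewords in $F$ and all active codewords before $i$. This removes $o(m)$ dimensions. By the chi-squared tail bound, the remaining part of $y_i$ has norm at least $(1-\eta)\sqrt{s_i}$ except with probability $e^{-\Omega(m)}$.

Since $j\le m/\lambda$, the number of pairs $(i,F)$ is at most

$$\frac m\lambda\Big(\frac{em}{\lambda N}\Big)^N=e^{o(m)} .$$

So the bound holds for all pairs at once with probability $1-o(1)$. Taking $F$ to be the set of false alarms before $i$ gives the second condition, because $P(i)$ nulls only a subset of these codewords.

*Third condition.* The matrix of active codewords up to $j$ has $o(m)$ columns, so its operator norm is at most $1+\eta$ with probability $1-o(1)$.

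Let $V$ be the total power of the active users $i<j$ that are missed at a regular step and have $\|a_i\|\le1+\eta$. By (15),

$$\mathbf EV\le\lambda^{\epsilon^2/64}\,\mathsf{SNR}\to0 .$$

Hence $V\le\eta^2/4$ with probability $1-o(1)$.

Assume all of these events, and proceed by induction over the active users $i\le j$. If all earlier active steps were regular, then $\|e_i\|\le(1+\eta)\sqrt V\le\eta$, so step $i$ is regular too.

Step $j$ is therefore regular with probability $1-o(1)$, and (15) gives $p_{\rm MD}\to0$. The condition on the SNR was used only for (11) and for the bound on $V$, and both are trivial when $j=1$. This proves Theorem 2. ∎

## References

[1] A. K. Fletcher, S. Rangan and V. K. Goyal, "On–off random access channels: A compressed sensing framework," arXiv:0903.1022, 2009.

[2] A. K. Fletcher, S. Rangan and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188, 2011.

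[3] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, 2022.

[4] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[5] G. Reeves, J. Xu and I. Zadik, "All-or-nothing phenomena: From single-letter to high dimensions," in *Proc. IEEE CAMSAP*, 2019.

[6] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[7] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," in *Proc. COLT*, 2023.

[8] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[9] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," in *Proc. STOC*, 2025.

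[10] S. B. Hopkins, *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

[11] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," *Ann. Statist.*, 2025.

[12] X. Chen, T.-Y. Chen and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inform. Theory*, 2017.

[13] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inform. Theory*, 2014.

[14] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[15] I. Zadik and D. Gamarnik, "High dimensional linear regression using lattice basis reduction," in *Proc. NeurIPS*, 2018.

[16] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," in *Proc. COLT*, 2020.
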